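# Limits of Soft Constraint Recovery by Local Feedback Under Convex Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of soft output constraints when the hard and soft constraints are convex, the input is bounded, and the control law is deterministic and *local*: like a closed-form law, it evaluates the constraint functions only along its own trajectory. These functions are concave and Lipschitz, with no curvature bound, and $\mu$ denotes their compatibility margin. First, we prove two lower bounds for a unit mass. If the constraints may move faster than a constant times $\mu^{3/2}$, no such law guarantees both safety and recovery, even in the plane. If they are at rest, recovery cannot be exponential uniformly in $\mu$ and the dimension $n$. Next, we design a closed-form model-free funnel controller for Euler-Lagrange systems that tolerates speeds of order $\mu^{3/2}$ and recovers the soft constraint exactly in time $O(\mu^{-1/2})$. Finally, for a unit mass and constraints at rest, we show that the optimal worst-case recovery time is of order $\mu^{-1/2}$ if $\mu\ge n^{-1/2}$, is $n^{1/4+o(1)}$ for smaller inverse-polynomial margins, and is $n^{3/4}$ up to a logarithmic factor if $\mu\le2^{-n}$.

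## I. Introduction

Many control tasks combine a safety specification, which must always hold, with a performance specification, which may be given up while the two conflict. When the conflict ends, performance should be restored quickly. Funnel control [1] and prescribed performance control [2] enforce time-varying output constraints by closed-form laws that need no plant model. Control Barrier Functions (CBFs) [3] enforce constraints by pointwise quadratic programs.

Mehdifar, Bechlioulis and Dimarogonas [4] brought hard and soft constraints into funnel control. For box constraints, their scheme always respects the hard bounds and recovers the soft ones exponentially fast, at a rate chosen by the user. They propose two extensions: output dependent constraints and exact recovery. Closed-form laws for coupled constraints were later given in [5] and, with hard and soft priorities, in [6]. Recovery by a deadline has also been obtained with time-varying CBFs [7], [8], and [8] relates the deadline of its scheme to the available input. These works analyze particular controllers. To our knowledge, they leave open what the best controller of this kind can achieve with a bounded input.

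The laws in [5]–[8] evaluate the constraint functions and their derivatives only at the current state. Lower bounds for such local methods are classical in optimization [9], [10]. However, they count queries, whereas a feedback law makes a continuum of queries and is slowed down by inertia. The continuous-time rate bounds of [11] and the path length bounds of [12] do not involve a force limit.

In this paper we bound what local feedback can do under convex constraints. Consider a unit mass with unit input bound, whose hard set lies in the unit ball and contains a ball of radius $1/10$. A law that knows the constraints everywhere tolerates constraint speeds of order $\mu$ and recovers in constant time. For deterministic local laws, we prove that the critical speed is of order $\mu^{3/2}$ in every dimension $n\ge2$. For constraints at rest, we obtain the following optimal worst-case recovery times.

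| Margin | Lower bound | Upper bound |
|---|---|---|
| $\mu\ge n^{-1/2}$ | $\Omega(\mu^{-1/2})$ | $O(\mu^{-1/2})$ |
| $\mu\le n^{-1/2}$, $\ln(1/\mu)=n^{o(1)}$ | $\Omega(n^{1/4})$ | $n^{1/4+o(1)}$ |
| $\mu\le 2^{-n}$ | $\Omega(n^{3/4})$ | $O((n\ln n)^{3/4})$ |

The critical speed and the first row are attained, up to constants, by one closed-form model-free controller. It provides both extensions proposed in [4] for slowly moving convex constraints. The other two upper bounds use planners that are not closed-form and serve to show that the exponents are sharp.

## II. Problem Formulation

We consider the Euler-Lagrange (EL) system

$$M(x)\dot v+C(x,v)v+g(x)+D(x)v=u+d(t),\qquad \dot x=v, \tag{1}$$

with output $x\in\mathbb R^n$ and $x(0)=v(0)=0$. Norms are Euclidean, $B(o,r)$ is a closed ball, $\mathbb B=B(0,1)$, and $\nabla$ is the gradient in $x$.

**Assumption 1.** $M$ is symmetric positive definite, $M,C,g,D$ are locally Lipschitz, and $d$ is bounded and piecewise continuous.

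The lower bounds are proved for the *unit mass* $\ddot x=u$, so they do not rely on model uncertainty. The hard and soft constraints are $h(t,x)>0$ and $s(t,x)>0$, respectively.

**Assumption 2.** The functions $h,s,\nabla h,\nabla s$ are $C^1$ in $(t,x)$. Both $h$ and $s$ are concave and 1-Lipschitz in $x$, and $|\partial_th|,|\partial_ts|\le V$ for $x\in\mathbb B$.

**Assumption 3 (Feasibility of the hard constraint).** For all $t$, we have $h(t,x)\le0$ when $\|x\|\ge1$, and $\max_xh(t,x)\ge1/10$. Moreover, $h(0,0)\ge1/10$.

A pair $(h,s)$ satisfying Assumptions 2 and 3 is *admissible*. As in the appendix of [4], the soft constraint may be violated initially. Fix $0<\mu\le1/64$. The constraints are *$\mu$-compatible at time $t$* if some point $p$ satisfies $h(t,p)\ge\mu$ and $s(t,p)\ge\mu$.

A *law* assigns a locally integrable input, and hence a trajectory, to each admissible pair. It may depend on $n,\mu,V$. It is *local* if, for every $t_1$, its trajectory on $[0,t_1]$ is unchanged when the pair is replaced by an admissible pair that coincides with it near $\{(t,x(t)):0\le t\le t_1\}$. A local law may thus use unlimited memory, unlimited computation and derivatives of any order.

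**Problem (Safe recovery by local feedback).** Find the infimum $T^*(n,\mu,V)$ of the times $T$ for which some local law for the unit mass, with $\|u\|\le1$, ensures for every admissible pair:

1. *Safety:* $h(t,x(t))>0$ for all $t\ge0$.
2. *Recovery:* $s(t,x(t))>0$ at every $t\ge T$ at which the constraints are $\mu$-compatible.

**Remark 1.** For a workspace of radius $R$ and an acceleration bound $U$, lengths are measured in units of $R$ and times in units of $\sqrt{R/U}$. Without locality, $T=3$ is achievable whenever $V<\mu/12$ (see the Appendix). In [4], the funnel bounds given to the controller describe the constraint sets completely, so locality is no restriction there.

## III. Main Results

We first prove the lower bounds. We then design and analyze the funnel controller, and finally construct the planners.

### A. Lower Bounds for Local Laws

For a function $f$ that is concave and 1-Lipschitz in $x$, let $[f]_r$ be its convolution in $x$ with a fixed smooth even probability density supported in $B(0,r)$. Then $[f]_r$ is smooth, concave and 1-Lipschitz in $x$, and

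$$f-r\le[f]_r\le f. \tag{2}$$

It is a familiar principle that a vehicle must be able to stop within its sensing range [13]. The next proof uses the soft constraint to shorten this range to $O(\mu)$ while forcing a speed of order $V/\mu$.

**Theorem 1.** If $n\ge2$ and $V\ge725\mu^{3/2}$, then $T^*(n,\mu,V)=\infty$.

*Proof.* Suppose that a local law with $\|u\|\le1$ is safe and recovers in time $T$. Put $t_1=T+3/V$ and $t_2=t_1+64\mu/V$.

***Step 1: forcing a high speed.*** Choose a smooth nondecreasing $\omega(t)$, equal to $-1$ for $t\le t_1$ and to $1$ for $t\ge t_2$, with $\dot\omega\le V/(16\mu)$. Let

$$h=\big[\min\{1-\|x\|,\ \tfrac14-x_2\}\big]_\mu,\qquad s=\tfrac12(x_2-\tfrac14)+2\mu+4\mu(2\omega x_1-\omega^2).$$

This pair is admissible. The point $(\omega/2,\frac14-2\mu,0,\dots,0)$ shows that it is always $\mu$-compatible. Both constraints therefore hold for $t\ge T$, which gives

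$$0<\tfrac14-x_2<4\mu+8\mu(2\omega x_1-\omega^2)\le12\mu. \tag{3}$$

In particular, $x_1<-1/4$ on $[T,t_1]$ and $x_1(t_2)>1/4$.

The running maximum $\bar x(t)=\max_{[T,t]}x_1$ is locally Lipschitz. It rises from $-1/4$ to more than $1/4$ within $[t_1,t_2]$. Hence it has a point of differentiability $t^*\in(t_1,t_2)$ with $\bar x(t^*)\ge-1/4$ and

$$\nu:=\dot{\bar x}(t^*)>V/(128\mu).$$

Since $\bar x$ is not locally constant at $t^*$, we have $x_1(t^*)=\bar x(t^*)$. Since $\bar x-x_1\ge0$, also $\dot x_1(t^*)=\nu$.

***Step 2: an unseen wall.*** Choose a smooth nonincreasing $b(t)$, equal to $2$ for $t\le T$ and to $x_1(t^*)+16\mu$ for $t\ge t_1$, with $|\dot b|\le V$. This is possible because the total decrease is at most $9/4$. Let

$$h'=\big[\min\{1-\|x\|,\ \tfrac14-x_2,\ b(t)-x_1\}\big]_\mu .$$

Ties in this minimum occur on null sets, so $h'$ has the regularity required in Assumption 2. It is at least $1/10$ at $(-\frac12,0,\dots,0)$ for all $t$, and at the origin for $t=0$. Thus $(h',s)$ is admissible.

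Along the trajectory of Step 1, the third term exceeds the minimum of the other two by more than $4\mu$ on $[0,t^*]$. For $t\le T$, this follows from $b=2$. For $T\le t\le t^*$, it follows from $b-x_1\ge16\mu$ and (3). Hence $h'=h$ near this part of the trajectory, and by locality $(h',s)$ produces the same trajectory up to $t^*$.

Since $\|u\|\le1$, the coordinate $x_1$ then advances by at least $\nu^2/2$. Safety requires $\nu^2<32\mu$. This gives $V<128\sqrt{32}\,\mu^{3/2}<725\mu^{3/2}$, a contradiction. ∎

For constraints at rest, define

$$\Phi(n,\mu)=\sqrt n\,\min\Big\{n,\ \ln\Big(1+\frac1{\mu\sqrt n}\Big)\Big\}.$$

The next construction adapts the chain of hidden directions of [9], [10] to the facets of a hard set. The slopes of the facets decrease geometrically, and the input determines when each direction is fixed.

**Theorem 2.** Let $n\ge6$. For every safe local law for the unit mass, with bounded input or not, there is a time-invariant, admissible and $\mu$-compatible pair with $s(x)=x_n-\frac14$ such that

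$$t\int_0^t\|u\|\le\frac{\Phi(n,\mu)}{4096}\quad\Longrightarrow\quad s(x(t))\le-\frac\mu2 . \tag{4}$$

Consequently, $T^*(n,\mu,V)\ge\sqrt{\Phi(n,\mu)}/64$ for every $V\ge0$.

*Proof.* The proof has three phases. We construct a family of hard sets, show that their facets hide one another, and select a member on which the law is slow.

***Phase I.*** Put

$$N=\min\{\lfloor n/3\rfloor,\lfloor(32\mu)^{-2}\rfloor\}\ge2,\qquad \alpha=\frac1{8\sqrt N},\qquad \Lambda_0=\ln\frac\alpha\mu\ge\ln4,$$

$$\kappa=\tfrac12\min\{1,\Lambda_0/N\},\qquad w_j=(1-\kappa)^{j-1},\qquad\delta=\frac{\kappa\alpha}4,\qquad r=\frac{\delta w_N}4 .$$

Since $1-\kappa\ge e^{-2\kappa}$, we have $\alpha w_N\ge\mu$. Write $x=(\xi,x_n)$. For an orthonormal frame $A=(a_1,\dots,a_N)$ in $\mathbb R^{n-1}$, define

$$\phi_j=w_j(a_j^\top\xi-\alpha),\qquad L_j=\frac{\frac14+\phi_j-x_n}{\sqrt{1+w_j^2}},\qquad h_A=\big[\min\{1-\|x\|,L_1,\dots,L_N\}\big]_r .$$

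By (2), $h_A(0)\ge(\frac14-\alpha)/\sqrt2-r\ge1/10$, so $(h_A,s)$ is admissible. The point $p=(4\alpha\sum_ja_j,\ \frac14+\alpha w_N)$ satisfies $\|p\|\le5/8$, $L_j(p)\ge\sqrt2\alpha w_N$ and $s(p)=\alpha w_N$. Since $r\le\alpha w_N/32$, the pair is $\mu$-compatible.

***Phase II.*** Suppose that, for some $i$,

$$L_i(x)>0\quad\text{and}\quad|a_j^\top\xi|\le\delta\ \text{ for all }j\ge i. \tag{5}$$

Since $\delta\le\alpha/8$, we get

$$s(x)<\phi_i\le-w_i(\alpha-\delta)\le-\mu/2. \tag{6}$$

For $j>i$, we also have

$$\phi_j-\phi_i\ge w_i\big[(\alpha-\delta)-(1-\kappa)(\alpha+\delta)\big]\ge2\delta w_i .$$

The numerator of $L_i(x)$ is positive and $w_j\le w_i\le1$. Therefore

$$L_j(x)\ge L_i(x)+\sqrt2\,\delta w_N>L_i(x)+4r.$$

Thus $L_{i+1},\dots,L_N$ can be deleted from the minimum on $B(x,2r)$. It follows that if two frames share $a_1,\dots,a_i$ and both satisfy (5) at $x$, then their hard functions coincide on $B(x,r)$.

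***Phase III.*** We proceed in stages $i=1,\dots,N$. Stage $i$ starts with a frame and times $0=t_0<\dots<t_{i-1}$ such that, along the trajectory produced by this frame:

- (a) $(t_l-t_{l-1})\int_{t_{l-1}}^{t_l}\|u\|=\delta$ for $1\le l<i$;
- (b) $a_i,\dots,a_N$ are orthogonal to $\xi(t_l)$ and $\dot\xi(t_l)$ for $0\le l<i$.

Any frame will do for $i=1$. Define $t_i$ by (a) with $l=i$, and put $t_i=\infty$ if there is no such time. By Taylor's formula on each $[t_{l-1},t_l]$, every unit vector $a$ with the orthogonality property in (b) satisfies $|a^\top\xi(t)|\le\delta$ up to time $t_i$. Safety and (2) give $L_i>0$. Hence (5) and (6) hold up to time $t_i$. If $t_i=\infty$, then (4) is proved.

If $t_i<\infty$ and $i<N$, replace $a_{i+1},\dots,a_N$ by orthonormal vectors that are orthogonal to $a_1,\dots,a_i$ and to $\xi(t_l),\dot\xi(t_l)$ for $1\le l\le i$. This is possible because $3i+(N-i)\le n-1$. Both frames satisfy (5) along the old trajectory on $[0,t_i]$. By Phase II and locality, that part of the trajectory is unchanged, and stage $i+1$ can start.

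After stage $N$, (6) holds on $[0,t_N]$. By (a) and the Cauchy-Schwarz inequality,

$$t_N\int_0^{t_N}\|u\|\ge N^2\delta=\frac{\sqrt N\min\{N,\Lambda_0\}}{64}.$$

It remains to show that the numerator is at least $\Phi/64$. If $N=\lfloor(32\mu)^{-2}\rfloor$, it is at least $\sqrt N\ge1/(64\mu)\ge\Phi/64$. Otherwise $N\ge n/4$ and

$$\ln\Big(1+\frac1{\mu\sqrt n}\Big)\le\ln(1+8e^{\Lambda_0})\le3\Lambda_0,$$

so it is at least $\Phi/8$. This proves (4). The last claim follows because $t\int_0^t\|u\|\le t^2$ when $\|u\|\le1$. ∎

**Remark 2 (No uniform exponential recovery).** If $n\ge\mu^{-2}$, then $\Phi\ge(\ln2)/\mu$. With $\|u\|\le1$, a violation of $\mu/2$ therefore persists until time $1/(77\sqrt\mu)$. No bound on the violation that is independent of $n$ and $\mu$ can be $o(t^{-2})$. In particular, the exponential recovery of [4] has no uniform extension to this class.

**Remark 3.** Each proof compares pairs with the same affine $s$. Both theorems thus remain valid if the law is told the whole soft constraint, including its future. Moreover, inside the hard set and up to smoothing, $h$ is the true distance to the boundary. The obstruction is not caused by badly scaled constraint functions.

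### B. Funnel-Based Controller Design

As in [4], the design has a velocity level and an acceleration level. It uses $\mu$ and no information about (1).

**Step I-a.** Define a saturated clock, a shrinking layer along the hard boundary, and the normalized penetration into this layer:

$$\bar\tau=\frac{70}{\sqrt\mu},\qquad\tau(t)=\min\{t+40,\bar\tau\},\qquad\rho=\frac{160}{\tau^2},\qquad\zeta=\Big(1-\frac{h(t,x)}{\rho}\Big)_+ ,$$

where $(\cdot)_+$ denotes the positive part.

**Step I-b.** With the gradients evaluated at $(t,x(t))$, generate the reference velocity by

$$\dot z=\frac{\tau}{500}\Big[\nabla s+99\,\zeta\,\nabla h-50(\|z\|-1)_+\,z\Big],\qquad z(0)=0,\qquad v_d=\frac2\tau(z-x). \tag{7}$$

**Step II.** With $e_v=v-v_d$ and the funnel radius $\gamma=1/(7\bar\tau^3)$, apply

$$u=-\frac{e_v}{\gamma-\|e_v\|}. \tag{8}$$

**Remark 4.** Law (8) is a standard funnel feedback [1]. Before the clock saturates, (7) is Nesterov's accelerated flow with a penalty, and the energy function below is modeled on that of [14]. Accelerated flows with penalties [15], and with anytime feasibility for strongly convex costs [16], are known. Here, matching the layer width $\rho$ to the rate $\tau^{-2}$ gives exact safety together with a bounded force.

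### C. Stability Analysis

Let $\bar M$ be the largest eigenvalue of $M$ over $\mathbb B$. Let $\bar f$ be the supremum of $\|M^{-1}(d-Cv-g-Dv)\|$ over $t\ge0$ and $x,v\in\mathbb B$.

**Theorem 3.** Let Assumptions 1–3 hold with $V\le4\cdot10^{-7}\mu^{3/2}$. Then the closed loop (1), (7), (8) has a unique global solution, which is bounded and satisfies

$$h(t,x(t))>0,\qquad\|u(t)\|\le\bar M(1+\bar f),\qquad\forall t\ge0,$$

whether or not the constraints conflict. At every time at which they are $\mu$-compatible,

$$s(t,x(t))\ge\mu-4700/\tau(t)^2, \tag{9}$$

and the right-hand side is positive for $t\ge70/\sqrt\mu$. In particular, $T^*(n,\mu,V)\le70/\sqrt\mu$.

*Proof.* We first bound all signals on the maximal interval of existence, then prove an energy estimate, and finally show that the interval is unbounded. Note that $V\le\gamma$.

***Phase I.*** On the set $\{h(t,x)>0,\ \|e_v\|<\gamma\}$, the closed loop is locally Lipschitz in the state and piecewise continuous in $t$. It starts in this set, since $e_v(0)=0$. Hence it has a unique maximal solution on some $[0,t_{\max})$, along which $\|x\|<1$ and $\zeta\le1$.

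The first two terms in the bracket of (7) have total norm at most $100$. Thus $\|z\|$ decreases whenever it exceeds $2$, so $\|z\|\le2$ and $\|\dot z\|\le0.4\tau$. It follows that $\|v_d\|\le0.15$, $\|v\|\le1$ and, almost everywhere,

$$\|\dot v_d\|=\Big\|-\frac{\dot\tau}\tau v_d+\frac2\tau(\dot z-v)\Big\|\le1 .$$

By (1) and (8),

$$\frac{d}{dt}\frac{\|e_v\|^2}2\le\|e_v\|\Big(1+\bar f-\frac{\|u\|}{\bar M}\Big).$$

Since $\|u\|$ is an increasing function of $\|e_v\|$ and starts at zero, $\|u\|\le\bar M(1+\bar f)$. In particular, $\|e_v\|$ stays bounded away from $\gamma$. All state derivatives are bounded, so the solution extends continuously to $t_{\max}$ if this time is finite.

***Phase II.*** Fix a finite $t_1\le t_{\max}$ and a point $p$ with $h(t_1,p)\ge\bar\rho:=160/\bar\tau^2$. Then $\|p\|<1$. For $f\in\{h,s\}$, write $f=f(t,x(t))$ and $f^*=f(t_1,p)$. On $[0,t_1]$, consider

$$W=500\|z-p\|^2+\tau^2(s^*-s)+7920\,\zeta^2 .$$

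Concavity and $V\le\gamma$ give $\nabla f^\top(p-x)\ge f^*-\gamma(t_1-t)-f$. Moreover, $\dot f\ge\nabla f^\top v_d-2\gamma$. Together these yield

$$\frac d{dt}(\tau^2f)\ge2\tau\big[\nabla f^\top(z-p)+f^*-(1-\dot\tau)f\big]-\epsilon,\qquad\epsilon:=2\gamma\bar\tau(t_1-t+\bar\tau). \tag{10}$$

Since $z^\top(z-p)\ge0$ when $\|z\|\ge1$, we also have

$$\frac d{dt}500\|z-p\|^2\le2\tau(\nabla s+99\zeta\nabla h)^\top(z-p),\qquad\frac d{dt}7920\,\zeta^2=-99\,\zeta\frac d{dt}(\tau^2h).$$

When these relations are combined with (10), the gradient terms cancel and

$$\dot W\le-2\tau(1-\dot\tau)(s^*-s)-198\,\tau\zeta\big[h^*-(1-\dot\tau)h\big]+100\epsilon .$$

While $\dot\tau=1$, this gives $\dot W\le100\epsilon$. Afterwards $\tau=\bar\tau$ and $\zeta(h^*-h)\ge\bar\rho\zeta^2$. Since $\|z-p\|\le3$, both cases are covered by

$$\dot W\le-k(t)(W-4500)+100\epsilon,\qquad k=2(1-\dot\tau)/\bar\tau .$$

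We have $\int_t^{t_1}k\ge2(t_1-t)/\bar\tau-2$. Also $\zeta(0)=0$, so $W(0)\le500+1600(1+\gamma t_1)$. Integrating and using $\bar\tau\ge560$, we obtain

$$W(t_1)-4500\le e^2\Big[1600\gamma t_1e^{-2t_1/\bar\tau}+200\gamma\bar\tau\int_0^\infty(\sigma+\bar\tau)e^{-2\sigma/\bar\tau}d\sigma\Big]\le151e^2\gamma\bar\tau^3<200 .$$

Therefore, at time $t_1$,

$$\tau^2(s^*-s)+7920\,\zeta^2\le4700. \tag{11}$$

***Phase III.*** Suppose that $t_{\max}<\infty$, and take $t_1=t_{\max}$. By Phase I and maximality, $h=0$ at this time, so $\zeta=1$. Choose $p_0$ with $h(t_1,p_0)\ge1/10$, and put $p=x+10\bar\rho(p_0-x)$ with $x=x(t_1)$. Concavity gives $h(t_1,p)\ge\bar\rho$, and $\|p-x\|\le20\bar\rho$ gives $\tau^2(s^*-s)\ge-3200$. The left-hand side of (11) is then at least $4720$, a contradiction. Hence $t_{\max}=\infty$.

If the constraints are $\mu$-compatible at $t_1$, apply (11) to a point that witnesses this. This is allowed because $\bar\rho\le\mu$, and it gives (9). Finally, the law is local, and $\bar M(1+\bar f)=1$ for the unit mass. ∎

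### D. Online Planning for Constraints at Rest

For small margins, Theorem 2 leaves room for laws that are faster than (7), (8). We now construct such laws for the unit mass with $V=0$, and we drop the argument $t$. If $s(0)>0$, the mass stays at rest, so assume $s(0)\le0$.

The first task is to obtain information about unsafe points without visiting them. We use a radial retraction, as in gauge reductions for online optimization [17]. The convex set $H=\{h\ge\mu/2\}$ lies in $\mathbb B$ and contains $B(0,1/11)$. Hence

$$\lambda(p)=\min\{\lambda\ge1:p/\lambda\in H\}$$

is convex and 11-Lipschitz, with $\lambda\le11$ on $\mathbb B$. For $p\in\mathbb B$, put

$$\pi(p)=p/\lambda(p),\qquad F(p)=\lambda(p)\,s(\pi(p))-2(\lambda(p)-1).$$

**Lemma 1.** (i) For $p,p'\in\mathbb B$, a local law with $\|u\|\le1$ can move the mass from rest at $\pi(p)$ to rest at $\pi(p')$, inside $H$, in time at most $210\|p-p'\|^{1/2}$.

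(ii) $F$ is concave on $\mathbb B$, and $F(p)>0$ implies $s(\pi(p))>0$. The value and a supergradient of $F$ at $p$ can be computed from the data at $\pi(p)$.

(iii) If the constraints are $\mu$-compatible, then $F\ge-42$ on $\mathbb B$, and $F\ge\mu/2$ on some ball $B^*=B(x^*,\mu/2)\subset\mathbb B$.

*Proof.* (i) A straight rest-to-rest move of length $l$ takes time $2\sqrt l$. The value $\lambda(p)$ is known from $p$ and $\pi(p)$. Put $\Delta=\|p-p'\|$ and move first to $q_0=p'/(\lambda(p)+11\Delta)$. This point lies on the segment $[0,\pi(p')]\subset H$, within $12\Delta$ of $\pi(p)$ and within $22\Delta$ of $\pi(p')$.

From $q_j$, move towards $p'$ by $\min\{h(q_j)-\mu/2,\|p'-q_j\|\}$ to reach $q_{j+1}$. This move stays in $H$, so it does not pass $\pi(p')$. With $l_j=\|\pi(p')-q_j\|$, concavity on $[0,\pi(p')]$ gives $h(q_j)-\mu/2\ge l_j/11$. Thus $l_{j+1}\le\frac{10}{11}l_j$. The positions converge to $\pi(p')$ and the velocities to zero, in total time at most

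$$2\sqrt{12\Delta}+\frac{2\sqrt{22\Delta}}{1-\sqrt{10/11}}\le210\sqrt\Delta.$$

(ii) The function $(p,\lambda)\mapsto\lambda s(p/\lambda)-2(\lambda-1)$ is jointly concave. With $q=p/\lambda\in\mathbb B$, its $\lambda$-derivative is

$$\sigma=s(q)-\nabla s(q)^\top q-2\le0.$$

Hence $F$ is concave. Moreover, with $q=\pi(p)$, the vector $\nabla s(q)+\sigma a$ is a supergradient of $F$ at $p$ for any subgradient $a$ of $\lambda(\cdot)$ at $p$. If $\lambda(p)=1$, take $a=0$. Otherwise $h(q)=\mu/2$ and $\nabla h(q)^\top q\le h(q)-h(0)<0$. Then $a=\nabla h(q)/(\nabla h(q)^\top q)$ satisfies $a^\top w\le1=a^\top q$ for $w\in H$, so it is a subgradient. The sign claim follows from $\lambda\ge1$.

(iii) Let $x^*$ witness compatibility. Then $s\ge-2$ on $\mathbb B$, which gives $F\ge-42$. Also $B^*\subset H$, so $F=s\ge\mu/2$ on $B^*$. ∎

We call a visit to $\pi(p)$ a *query* at $p$. It is *successful* if $F(p)>0$, and the mass then stays where it is. The *cost* of a sequence of points $p_i$ is $\sum_i\|p_{i+1}-p_i\|^{1/2}$. Note that $\|\cdot\|^{1/2}$ satisfies the triangle inequality.

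The queries are guided by Gaussian centroids, whose stability under cuts was exploited in [12]. We use two published facts:

- A closed half-space containing the centroid of a log-concave probability density has mass at least $1/e$ [18].
- A probability density proportional to $e^{-\psi}$ on a convex body, with $\nabla^2\psi\succeq mI$, has variance at most $1/m$ in every unit direction [19].

**Lemma 2.** Let $K_0=B(o,R)$, and let $c_i$ be the centroid of $K_i$ for the weight $\exp(-m\|w-o\|^2/(2R^2))$. Let $K_{i+1}=\{w\in K_i:a_i^\top(w-c_i)\ge0\}$, where $a_i\ne0$ is arbitrary. Then:

(i) $\|c_j-c_i\|\le R\sqrt{2(j-i)/m}$ for $j\ge i$.

(ii) If $K_j$ contains a ball of radius $\varepsilon R$ and $m\ge2n\ln(1/\varepsilon)$, then $j\le3m$.

*Proof.* Rescale so that $K_0=\mathbb B$. By the first fact, each cut retains a fraction of the weight between $1/e$ and $1-1/e\le e^{-1/3}$. A ball of radius $\varepsilon$ carries a fraction at least $e^{-m/2}\varepsilon^n\ge e^{-m}$ of the initial weight, which proves (ii).

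For (i), let $w$ have the weighted distribution on $K_i$, and let $a$ be a unit vector. The function $G(\theta)=\ln\mathbb E\,e^{\theta a^\top(w-c_i)}$ satisfies $G(0)=G'(0)=0$, and $G''\le1/m$ by the second fact. Restricting the expectation to $K_j$ and applying Jensen's inequality gives

$$\theta^2/(2m)\ge G(\theta)\ge-(j-i)+\theta a^\top(c_j-c_i).$$

Take $a$ along $c_j-c_i$ and $\theta=m\|c_j-c_i\|$. ∎

**Theorem 4.** Let $n\ge6$ and $\Lambda=\ln(100n/\mu)$. There is an absolute constant $C_0$ such that, for every integer $1\le\ell\le\log_2n$,

$$T^*(n,\mu,0)\le C_0\min\Big\{\ell\,(2\Lambda)^{\ell}\,n^{1/4+1/\ell},\ (n\ln n)^{3/4}\Big\}.$$

*Proof.* By Lemma 1, it suffices to bound the cost of reaching a successful query from the origin. We assume $\mu$-compatibility. Without it, a step below may be undefined or the stated number of cuts may be exceeded. The mass then stops, and safety is unaffected.

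***Planner I.*** This planner nests $\ell$ contracting-point iterations [20] and lets all of them share one sequence of cuts. Put

$$\theta=n^{-1/\ell}\le\tfrac12,\qquad J=\lceil\Lambda/\theta\rceil\le2\Lambda/\theta,\qquad m=2n\Lambda.$$

Define $\eta_\ell=0$ and $\eta_j=43e^{-\Lambda}+\eta_{j+1}/\theta$. Then $\eta_0\le43e^{-\Lambda}\theta^{-\ell}<\mu/2$. We maintain one sequence $K_i$ as in Lemma 2, with $K_0=\mathbb B$, and write $c$ for its current centroid.

A call $P_j(b,\beta)$ has arguments $b\in(1-\theta^j)\mathbb B$ and $\beta\le1$ such that

$$\Psi(w):=F(b+\theta^jw)\ge\beta\qquad\text{for all }w\in B^*. \tag{12}$$

It returns $y\in\mathbb B$ with $\Psi(y)\ge\beta-\eta_j$, and its last query is at $b+\theta^jy$. It works as follows.

*Level $j=\ell$.* Query $b+\theta^\ell c$. If $\Psi(c)\ge\beta$, return $c$. Otherwise, by (12), the supergradient $a$ satisfies $a^\top(w-c)>0$ on $B^*$. Cut with $a$ and repeat. Every cut retains $B^*$, so by Lemma 2 there are at most $3m$ cuts in the whole run.

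*Level $j<\ell$.* Start from $y_0=c$ and $\beta_0=-42$. For $i=0,\dots,J-1$, set

$$\beta_i'=(1-\theta)\beta_i+\theta\beta,\qquad y_i'=P_{j+1}\big(b+\theta^j(1-\theta)y_i,\ \beta_i'\big),$$

$$y_{i+1}=(1-\theta)y_i+\theta y_i',\qquad\beta_{i+1}=\beta_i'-\eta_{j+1}.$$

Return $y_J$.

To verify this level, note that $\Psi(y_0)\ge\beta_0$. If $\Psi(y_i)\ge\beta_i$, concavity shows that the inner call satisfies (12), and therefore $\Psi(y_{i+1})\ge\beta_{i+1}$. Finally,

$$\beta-\beta_J\le43(1-\theta)^J+\eta_{j+1}/\theta\le\eta_j.$$

Thus $P_0(0,\mu/2)$ starts with a query at the origin and ends with a successful one.

We now bound the cost. By induction, each query of a level-$j$ call has the form $b+\theta^jw$, where $w$ lies in the convex hull of the centroids that are current during that call. If the call makes $k$ cuts, Lemma 2 shows that any two of its queries are within $\theta^j\sqrt{2k/m}$ of each other. Charge each pair of consecutive queries to the deepest call that contains both.

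At level $j<\ell$ there are $J^j$ calls. Each is charged fewer than $J$ pairs, and their cut counts sum to at most $3m$. By Hölder's inequality, the cost at this level is at most

$$J\theta^{j/2}\sum_{\text{calls}}(2k/m)^{1/4}\le6^{1/4}J^{1+3j/4}\theta^{j/2}\le2(2\Lambda)^\ell n^{1/4+1/\ell}.$$

At level $\ell$, at most $3m$ pairs are charged, and each is separated by one cut. Their cost is at most

$$3m\big(\theta^\ell\sqrt{2/m}\big)^{1/2}\le4(2\Lambda)^{3/4}n^{1/4}.$$

Summing over the levels gives the first bound.

***Planner II.*** Now put $m=20n\ln n$ and $\theta=2n^{-10}$. We define a procedure $Q(o,r)$ that either makes a successful query, which ends the run, or returns a unit vector $a$ with

$$a^\top(x^*-o)\ge r. \tag{13}$$

*Case $r\le\mu/2$.* If $o\notin\mathbb B$, return $-o/\|o\|$. Otherwise query $o$ and, if the query is unsuccessful, return the normalized supergradient. In both cases $a^\top(w-o)>0$ on $B^*$, which gives (13).

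*Case $r>\mu/2$.* Start a new sequence as in Lemma 2 from $K_0=B(o,2r)$. Make $k=\lfloor3m\rfloor+1\le4m$ cuts, with $a_i=Q(c_i,\theta r)$. The polyhedron

$$\Pi=\{w:a_i^\top(w-c_i)\ge\theta r\ \text{ for all }i<k\}$$

contains $x^*$. If it contained a point $w\in B(o,r)$, then $B(w,\theta r)\subset K_k$, contrary to Lemma 2(ii) with $\varepsilon=n^{-10}$. Hence the unit vector from $o$ towards its projection onto $\Pi$ satisfies (13), and we return it.

Since $\|x^*\|<1$, the call $Q(0,1)$ cannot return, so it makes a successful query. Let $\chi(r)$ be the worst-case cost of going from $o$ through the queries of $Q(o,r)$ and back to $o$. Then $\chi(r)=0$ for $r\le\mu/2$. Otherwise, Lemma 2(i) and the triangle inequality give

$$\chi(r)\le4m\,\chi(\theta r)+4m\big(2r\sqrt{2/m}\big)^{1/2}+\sqrt{2r}\le4m\,\chi(\theta r)+9m^{3/4}\sqrt r .$$

For $n\ge6$, we have $4m\sqrt\theta\le1/2$. Induction on the recursion depth gives $\chi(r)\le18m^{3/4}\sqrt r$, which proves the second bound. ∎

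**Corollary 1.** Let $0<\mu\le1/64$.

1. For every $n\ge2$, the supremum of the speeds $V$ with $T^*(n,\mu,V)<\infty$ lies between $4\cdot10^{-7}\mu^{3/2}$ and $725\mu^{3/2}$.
2. If $n\ge\mu^{-2}$ and $V\le4\cdot10^{-7}\mu^{3/2}$, then $1/(77\sqrt\mu)\le T^*(n,\mu,V)\le70/\sqrt\mu$.
3. If $n\to\infty$ with $\mu\le n^{-1/2}$ and $\ln(1/\mu)=n^{o(1)}$, then $T^*(n,\mu,0)=n^{1/4+o(1)}$.
4. If $n\ge6$ and $\mu\le2^{-n}$, then $n^{3/4}/91\le T^*(n,\mu,0)\le C_0(n\ln n)^{3/4}$.

*Proof.* Item 1 follows from Theorems 1 and 3. In items 2–4, $\Phi$ is at least $(\ln2)/\mu$, $\sqrt n\ln2$ and $n^{3/2}/2$, respectively, so Theorem 2 gives the lower bounds. The upper bounds follow from Theorems 3 and 4, with $\ell$ an arbitrarily large constant in item 3. ∎

## IV. Conclusions

For convex constraints, a closed-form model-free law can keep the hard constraint and recover the soft one exactly, provided that the constraint speed is at most a small multiple of $\mu^{3/2}$. No deterministic local law with the same input bound improves this order, or the recovery time $\mu^{-1/2}$ uniformly in the dimension. For constraints at rest, the optimal time grows with exponent $1/4$ in $n$ for inverse-polynomial margins below $n^{-1/2}$, and with exponent $3/4$ for exponentially small margins. Better worst-case guarantees for deterministic laws require non-local information about the hard constraint or a narrower class of constraints.

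The constants have not been optimized. The exact exponent for $\ln(1/\mu)=n^a$ with $0<a<1$ remains open, as do the cases of randomized laws and of constraint functions with uniformly bounded curvature.

## Appendix: Relaxing Locality

We verify the claim in Remark 1. Let $V<\mu/12$, and suppose that the law knows $h(t,\cdot)$ and $s(t,\cdot)$ everywhere at the current time. At each time $3k$, it selects a maximizer $p_k$ of $s(3k,\cdot)$ over $\{h(3k,\cdot)\ge\mu/2\}$. It then makes a straight rest-to-rest move from $p_{k-1}$ to $p_k$, where $p_{-1}=0$. This takes time at most $2\sqrt2<3$.

At any time $t$, the output is a convex combination of two points that had $h\ge\mu/2$ at most six time units earlier. Hence $h(t,x(t))\ge\mu/2-6V>0$. If $t\ge3$ and the constraints are $\mu$-compatible at $t$, a witness had $h,s\ge\mu-6V\ge\mu/2$ at both selection times. Therefore $s(t,x(t))\ge\mu-12V>0$.
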